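# Cohort Projection Method and the Client Complexity of Distributed Minimax Optimization under Stochastic Superiority

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Upadhyay, Moon and Hashemi (2026) analyze partial participation in constrained worst-client optimization under a stochastic superiority assumption: at every model, the gap between the worst client and a random client is dominated by a fixed random variable $U$. We ask how many distinct clients must ever be enrolled if an enrolled client can be consulted without limit. For convex $L$-Lipschitz losses on a domain of diameter $D$ and aspect ratio $\kappa$, the dimension-free answer at accuracy $\epsilon$ is

$$\mathcal N(\epsilon)=\frac{T}{\mathbb E\big[\mathbf 1\{U\le\epsilon\}\min\{T,\ 1+\epsilon/(\kappa U)\}\big]},\qquad T=\Big(\frac{LD}{\epsilon}\Big)^2 .$$

Up to constant factors in the accuracy, our upper and lower bounds match within logarithms whenever $\mathbb P(U>\epsilon)>0$, and within constants for power laws. If $\mathbb P(U\le t)\asymp t^\beta$, the complexity on a ball is $\epsilon^{-2-\beta}$ for $\beta>1$, $\epsilon^{-3}/\ln\frac1\epsilon$ for $\beta=1$, and $\epsilon^{-3\beta}$ for $\beta<1$. Earlier dimension-free bounds were of order $\epsilon^{-2-\beta}$ in all three cases. If half of the clients are always within $\epsilon^3/(LD)^2$ of the worst, then polylogarithmically many clients suffice on a ball, while order $T$ can be necessary on a thin domain. No Slater condition is needed.

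## 1 Introduction

Constrained worst-case federated learning seeks one model that serves the worst of $n$ clients well and meets the requirements of all of them:

$$\min_{w\in\Theta}F(w):=\max_{i\in\mathcal I}f_i(w)\quad\text{s.t.}\quad G(w):=\max_{i\in\mathcal I}g_i(w)\le0,\tag{$\dagger$}$$

where $\mathcal I=\{1,\dots,n\}$. When $n$ is large, most clients are never seen, so the unseen clients must resemble the seen ones. Luo et al. (2026) express this by asking that, for each $w$, the gaps $F(w)-f_i(w)$ and $G(w)-g_i(w)$ of a random client be stochastically dominated by a random variable $U$.

Let $\Phi$ be the distribution function of $U$. Their softmax-weighted switching gradient method takes $O(T)$ rounds. Each round needs about $1/\Phi(\epsilon)$ fresh clients in order to find one within $\epsilon$ of the worst. The method therefore enrolls about $T/\Phi(\epsilon)$ clients, which is $\sigma L^2D^2/\epsilon^3$ for their main choice $U\sim\mathrm{Unif}[0,\sigma]$.

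In this count, each client serves for one global step. Enrollment can be the expensive part, as when a hospital must sign an agreement. One would then prefer to enroll few clients and consult them many times. We determine how much this can save. There are three difficulties.

**Pointwise control of the gap.** The assumption concerns each fixed model, and different clients may be near the worst at different models. A model fitted to a sample of clients can move to a place where that sample is unrepresentative.

**Geometry of the parameter space.** Near agreement of values restricts gradients only in directions along which the domain has room. Two domains of the same diameter can therefore have very different complexities.

**Lower bounds without an oracle.** The usual hard functions of nonsmooth optimization hide information until the right point is queried. Here an enrolled client reveals its entire loss, so the information has to be hidden across clients.

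Related work, including the sources of our techniques, is discussed in Appendix D.

### 1.1 Contributions

- **Client complexity for every gap law and aspect ratio.** We show that $\mathcal N(\epsilon)$ clients are necessary and, up to logarithms, sufficient (Main Theorems 4.4 and 4.5).
- **A method that reuses clients.** Our method solves $O(\log T)$ full-participation problems on random cohorts. On well-rounded domains it improves the count $T/\Phi(\epsilon)$ by a factor of up to $T/\mathrm{polylog}\,T$.
- **Exact rates for power laws.** We obtain rates with no logarithmic slack (Corollary 4.6). The uniform law of Luo et al. is the critical case at which reuse begins to help.

## 2 Problem Setup

**Problem Formulation.** The set $\Theta\subset\mathbb R^d$ is compact and convex, and $(\dagger)$ is feasible with optimal value $F^*$. An *$\epsilon$-solution* is a point $w\in\Theta$ with $F(w)\le F^*+\epsilon$ and $G(w)\le\epsilon$. We use the same term for other constrained programs over $\Theta$.

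An algorithm knows $\Theta$, $n$ and the parameters $L,D,\kappa,\Phi$ of Section 4. It enrolls clients, possibly adaptively and at random, and learns the entire functions $f_i,g_i$ of each. The *client complexity* $N^*(\epsilon)$ is the least $N$ for which some algorithm enrolls at most $N$ clients and returns an $\epsilon$-solution with probability at least $3/4$. This must hold on every instance satisfying Assumptions 4.1–4.3, for all $n$ and $d$.

**Notations.** A *cohort* $\mathcal C$ of size $N$ is a list of $N$ independent uniform draws from $\mathcal I$. We write $F_{\mathcal C}=\max_{i\in\mathcal C}f_i$, and likewise for other families. The closed Euclidean ball is $\mathbb B(x,R)$. With $\epsilon/0=\infty$, put

$$v(u)=\mathbf 1\{u\le\epsilon\}\min\Big\{T,\ 1+\frac{\epsilon}{\kappa u}\Big\},\qquad \mathcal N(\epsilon)=\frac{T}{\mathbb E\,v(U)}.$$

The letter $C$ denotes an absolute constant, and $C_\beta$ a constant depending only on $\beta$.

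## 3 Algorithm

In this section and in Appendices A and B, we rescale so that $L=D=1$.

**Cohort Sizes.** For an accuracy $\eta$ and a radius $R$ with $100\eta\le R\le1$, let

$$v_{\eta,R}(u)=\mathbf 1\{u\le\eta\}\min\Big\{\frac{R^2}{\eta^2},\ 1+\frac{\eta}{\kappa u}\Big\}.$$

Let $U_1,U_2,\dots$ be independent copies of $U$. Define $M(\eta,R)$ as the least $N$ such that

$$\mathbb E\Big[\Big(1+\sum_{l\le N}v_{\eta,R}(U_l)\Big)^{-1}\Big]\le\frac{2\eta^2}{R^2}.\tag{1}$$

**Level Estimation and Projection.** A first cohort estimates the optimal value, which turns $(\dagger)$ into a feasibility problem. Each later cohort is used to project the current model onto a sublevel set of that cohort. The level rises slightly at each stage. In return, our bound on the distance to the sublevel set of the whole population halves.

> **Algorithm 1 (Cohort Projection).**
>
> **Input:** $w_0\in\Theta$, $\epsilon\le1/100$, $\delta$, and accuracies $\eta_k\le\epsilon$. Let $R_k=2^{-k}$, and let $K$ be the least integer with $R_K\le100\epsilon$.
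>
> 1. Draw a cohort $\mathcal C$ of size $M(\epsilon,1)\lceil\log_2(2/\delta)\rceil$. Find an $\epsilon$-solution $y$ of $\min\{F_{\mathcal C}:G_{\mathcal C}\le0\}$ and a number $\hat c$ with $|\hat c-F_{\mathcal C}(y)|\le\epsilon$.
> 2. Set $h_i=\max\{f_i-\hat c,\ g_i\}$ and $\lambda_0=101\epsilon$.
> 3. For $k=0,\dots,K-1$:
>    - draw a fresh cohort $\mathcal C_k$ of size $M(\eta_k,R_k)\lceil\log_2(2^{k+2}/\delta)\rceil$;
>    - set $\lambda_{k+1}=\lambda_k+5050\,\eta_k$;
>    - let $w_{k+1}$ be an $\eta_k$-solution of $\min\{\|w-w_k\|:\max_{i\in\mathcal C_k}h_i(w)\le\lambda_{k+1}\}$, or any point of $\Theta$ if this program is infeasible.
>
> **Output:** $w_K$.

Each subproblem has the form $(\dagger)$, with full participation of one cohort, and only an approximate solution is required. Any solver for that setting can be used.

**Switching Variant.** When reuse brings little benefit, we replace line 3 by a classical switching iteration started at $w=w_0$. Repeat the following at most $T+1$ times, and then output $w$.

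- Draw a fresh cohort of size $\lceil\ln(2(T+1)/\delta)/\Phi(\epsilon)\rceil$.
- If some member has $h_i(w)>\lambda_0+\epsilon$, replace $w$ by the projection of $w-\epsilon\nabla h_i(w)$ onto $\Theta$, using a subgradient of norm at most one. Otherwise stop.

## 4 Theoretical Analysis

**Assumption 4.1 (Convexity and Lipschitz continuity).** All $f_i$ and $g_i$ are convex and $L$-Lipschitz on $\Theta$.

**Assumption 4.2 (Diameter and aspect ratio).** The set $\Theta$ has diameter at most $D$ and contains a ball of radius $D/\kappa$, where $\kappa\ge2$.

**Assumption 4.3 (Stochastic superiority).** There is a $[0,\infty]$-valued random variable $U$, with $\Phi(t)=\mathbb P(U\le t)$, such that for all $w\in\Theta$ and $t\ge0$,

$$\#\{i:F(w)-f_i(w)\le t\}\ge n\Phi(t),\qquad \#\{i:G(w)-g_i(w)\le t\}\ge n\Phi(t).$$

Assumption 4.3 is the relative gap assumption of Luo et al., in the general form given in their appendix. The only new parameter is $\kappa$. Every compact convex set with more than one point has a finite $\kappa$ within its affine hull.

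**Main Theorem 4.4 (Upper bound).** Suppose Assumptions 4.1–4.3 hold. Let $0<\epsilon\le LD/100$, $\Phi(\epsilon)>0$ and $0<\delta\le1/2$.

(a) For every law of $U$, either Algorithm 1 or its switching variant returns a $C\epsilon$-solution with probability at least $1-\delta$, and enrolls at most

$$C\,\mathcal N(\epsilon)\,\ln^6\frac{LD}{\epsilon}\,\ln\frac1\delta$$

clients. The choice of algorithm and of $(\eta_k)$ depends only on the known parameters.

(b) Suppose $\Phi(t)=(t/\sigma)^\beta$ on $[0,\epsilon]$, with $\beta>0$. Then Algorithm 1, with suitable $(\eta_k)$, returns a $C_\beta\epsilon$-solution with probability at least $1-\delta$, and enrolls at most $C_\beta\,\mathcal N(\epsilon)\ln\frac1\delta$ clients.

**Main Theorem 4.5 (Lower bound).** Let $\kappa\ge2$ and $0<\epsilon\le LD/16$. For every law of $U$ with $\Phi(\epsilon)<1$,

$$N^*(\epsilon/20)\ge2^{-13}\,\mathcal N(\epsilon).$$

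The bound already holds when $g_i\equiv-1$. For $\kappa\le16$, it already holds when $\Theta$ is a Euclidean ball.

**Remark.** The condition $\Phi(\epsilon)<1$ separates off a trivial case. If $\Phi(\epsilon)=1$, every client is uniformly within $\epsilon$ of the worst, and the solution of any single client's problem is an $\epsilon$-solution.

**Remark.** The lower bound applies to the product of the number of rounds and the number of participants per round in any federated method, whatever its local computation or communication. The hard instances have dimension doubly exponential in $n$. The bound thus concerns dimension-free guarantees, such as those of Luo et al.

**Corollary 4.6 (Power laws).** Let $\Phi(t)=(t/\sigma)^\beta$ on $[0,\sigma]$, and let $\epsilon\le\min\{\sigma,LD\}/320$. With constants depending only on $\beta$,

$$N^*(\epsilon)\asymp\Big(\frac\sigma\epsilon\Big)^{\beta}\times\begin{cases}T,&\beta>1,\\[2pt] T/(1+\kappa^{-1}\ln T),&\beta=1,\\[2pt] \min\{T,(\kappa T)^\beta\},&\beta<1.\end{cases}$$

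**Table 1.** Number of clients for $L=D=\sigma=1$. The second column is the earlier dimension-free upper bound $T/\Phi(\epsilon)$, with logarithms omitted.

| Gap law | Earlier bound | Complexity on a ball | Complexity, worst $\kappa$ |
|---|---|---|---|
| $\Phi(t)=t^\beta$, $\beta>1$ | $\epsilon^{-2-\beta}$ | $\Theta(\epsilon^{-2-\beta})$ | $\Theta(\epsilon^{-2-\beta})$ |
| Uniform | $\epsilon^{-3}$ | $\Theta(\epsilon^{-3}/\ln\frac1\epsilon)$ | $\Theta(\epsilon^{-3})$ |
| $\Phi(t)=t^\beta$, $\beta<1$ | $\epsilon^{-2-\beta}$ | $\Theta(\epsilon^{-3\beta})$ | $\Theta(\epsilon^{-2-\beta})$ |
| $U=u$ or $\infty$, equally likely, $0<u\le\epsilon/C$ | $\epsilon^{-2}$ | $\tilde\Theta(1+u/\epsilon^3)$ | $\tilde\Theta(\epsilon^{-2})$ |

> **The worth of a client.** The task costs $T$ subgradient steps. A client whose gap exceeds $\epsilon$ contributes nothing. A client at gap $u\le\epsilon$ is worth $1+\epsilon/(\kappa u)$ steps, up to all $T$ of them. The reason is that $F$ can be certified by affine minorants which such clients reproduce with relative variance $O(\kappa u/\epsilon)$ (Lemma A.3).

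## 5 Conclusion

Under stochastic superiority, the number of clients that must be enrolled is governed by one expectation involving the gap law and the aspect ratio. For uniform gaps, the count of the switching gradient method is optimal when $\kappa\ge\ln T$, and is a factor of order $\ln T$ above optimal on a ball. For gap laws more concentrated near zero, reusing clients gives polynomial savings.

We leave open whether the lower bound holds in dimension polynomial in $1/\epsilon$. We also leave open how many rounds and data samples are needed when the number of clients is kept optimal.

# Appendices

- Appendix A contains the lemmas.
- Appendix B proves Main Theorem 4.4.
- Appendix C proves Main Theorem 4.5 and Corollary 4.6.
- Appendix D discusses related work.

## A Lemmas Used in Proofs

We use two standard facts. First, the minimax theorem holds for a function that is affine in each argument on a product of nonempty compact convex sets in finite dimension. Second, a convex $1$-Lipschitz function on a convex set has a subgradient of norm at most one at every point.

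In this appendix, $h_1,\dots,h_n$ are convex and $1$-Lipschitz, and $H=\max_ih_i$. The *gaps* $H(w)-h_i(w)$ satisfy the inequality of Assumption 4.3.

**Lemma A.1 (Quantiles).** For $1\le j\le n$, let $q_j=\inf\{t\ge0:\Phi(t)>(j-1)/n\}$.

(i) At every $w$, at least $j$ clients have gap at most $q_j$.

(ii) For every $t\ge0$, we have $\#\{j:q_j\le t\}\ge n\Phi(t)$. In other words, $q_J$ is stochastically dominated by $U$ when $J$ is uniform.

(iii) If $\phi:[0,\infty]\to[0,1]$ is nonincreasing, then $\frac1n\sum_j\phi(q_j)\le\frac1n+\mathbb E\phi(U)$.

*Proof.* For $t>q_j$, more than $j-1$ clients have gap at most $t$. Letting $t\downarrow q_j$ gives (i). Every $j$ with $j-1<n\Phi(t)$ has $q_j\le t$, which gives (ii).

For (iii), let $Q(x)=\inf\{t\ge0:\Phi(t)>x\}$. Then $\mathbb E\phi(U)=\int_0^1\phi(Q(x))\,dx$. The left side of (iii) is the left Riemann sum of this nonincreasing integrand. ∎

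The next two lemmas use a normalized setting. The functions are defined on a compact convex set $X$ with

$$\mathbb B(0,r)\subseteq X\subseteq\mathbb B(0,1),\qquad r=\frac1{2\kappa},\qquad H(0)=0,\qquad 0<\eta\le1.\tag{2}$$

We identify an affine function $\ell$ with the vector $(\ell(0),\nabla\ell)\in\mathbb R^{d+1}$. Then $\sup_X|\ell|\le\sqrt2\,\|\ell\|$.

Let $\mathcal A$ be the set of affine $\ell$ with $\ell\le H$ on $X$, $\|\nabla\ell\|\le1$ and $\ell(0)\ge-3$. Define $\mathcal A_i\subseteq\mathcal A$ in the same way, with $h_i$ in place of $H$. These sets are compact and convex. Every $\ell\in\mathcal A$ has $\ell(0)\le0$ and $\|\ell\|^2\le10$.

If client $i$ has gap at most $1$ at $w$, then a tangent of $h_i$ at $w$ with slope at most one belongs to $\mathcal A_i$. Indeed, its value at $0$ is at least $H(w)-2\ge-3$. Finally, let $j_0=\#\{j:q_j\le\eta\}$.

**Lemma A.2 (Coupling of clients and ranks).** For each $\ell\in\mathcal A$ there are a doubly stochastic $n\times n$ matrix $(\pi_{ij})$ and functions $\ell_{ij}\in\mathcal A_i$, defined when $j\le j_0$ and $\pi_{ij}>0$, such that

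$$m_j:=\sum_i\pi_{ij}\ell_{ij}\ \ge\ \ell-q_j\quad\text{on }X,\qquad j\le j_0.$$

*Proof.* We build the columns in order. Suppose $j\le j_0$ and the earlier columns are probability vectors leaving capacities $c_i=1-\sum_{j'<j}\pi_{ij'}\ge0$. Consider

$$\mathcal M=\Big\{\sum_i\pi_i\ell_i:\ 0\le\pi_i\le c_i,\ \sum_i\pi_i=1,\ \ell_i\in\mathcal A_i\Big\},$$

where $i$ ranges over the clients with $\mathcal A_i\ne\emptyset$. This set is compact. It is convex because each $\mathcal A_i$ is convex.

Fix $w\in X$. By Lemma A.1(i), some $j$ clients have gap at most $q_j$ at $w$. Their total capacity is at least $j-(j-1)=1$. Mixing their tangents at $w$ gives $m\in\mathcal M$ with

$$m(w)\ge H(w)-q_j\ge\ell(w)-q_j.$$

By the minimax theorem, a single $m_j\in\mathcal M$ satisfies $m_j\ge\ell-q_j$ on all of $X$. Its representation gives column $j$. After column $j_0$, divide each remaining capacity equally among the remaining columns. ∎

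**Lemma A.3 (Minorants with small variance).** For each $w\in X$ there is $\ell_w\in\mathcal A$ with $\ell_w(w)\ge H(w)-4\eta$ whose coupling in Lemma A.2 satisfies

$$V_j:=\sum_i\pi_{ij}\|\ell_{ij}-m_j\|^2\le\min\Big\{10,\ \frac{40\kappa q_j}{\eta}\Big\},\qquad j\le j_0.$$

*Proof.* Let $\Psi(\ell)=\ell(0)+\frac r{10}\|\ell\|^2$, which lies in $[-3,1]$ on $\mathcal A$. Choose $\ell=\ell_w$ to maximize $\ell(w)+\eta\Psi(\ell)$ over $\mathcal A$. Comparison with a tangent of $H$ at $w$ gives $\ell(w)\ge H(w)-4\eta$. The bound $V_j\le10$ follows from $\|\ell_{ij}\|^2\le10$.

The affine function $\varphi=m_j-\ell+q_j$ is nonnegative on $\mathbb B(0,r)$. Hence $\|\nabla\varphi\|\le\varphi(0)/r$, and so $\|\varphi\|\le\sqrt2\,\varphi(0)/r$. Using $\ell(0)\le0$ and $\|\ell\|\le\sqrt{10}$, we get

$$\|m_j\|^2\ge\|\ell\|^2+2\langle\ell,\varphi\rangle-2q_j\ell(0)\ge\|\ell\|^2-\frac{10\,\varphi(0)}r.$$

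Since $m_j(0)=\ell(0)+\varphi(0)-q_j$, the terms in $\varphi(0)$ cancel in the following average:

$$\sum_i\pi_{ij}\Psi(\ell_{ij})=m_j(0)+\frac r{10}\big(V_j+\|m_j\|^2\big)\ge\Psi(\ell)-q_j+\frac{rV_j}{10}.$$

Each $\ell_{ij}$ belongs to $\mathcal A$, so the maximality of $\ell$ gives

$$\ell(w)+\eta\Psi(\ell)\ge m_j(w)+\eta\sum_i\pi_{ij}\Psi(\ell_{ij})\ge\ell(w)-q_j+\eta\Big(\Psi(\ell)-q_j+\frac{rV_j}{10}\Big).$$

Therefore $V_j\le10(1+\eta)q_j/(r\eta)\le40\kappa q_j/\eta$. ∎

**Lemma A.4 (Optimal value of a cohort).** Let the $h_i$ be defined on $\Theta$. Let $x\in\Theta$ and $0<100\eta\le R\le1$, and let $Y\subseteq\Theta\cap\mathbb B(x,R)$ be nonempty, compact and convex. With probability at least $1-\delta$, a cohort $\mathcal C$ of size $M(\eta,R)\lceil\log_2(1/\delta)\rceil$ satisfies

$$\min_YH_{\mathcal C}>\min_YH-100\eta.$$

*Proof.* Adding clients can only increase $H_{\mathcal C}$. By independent repetition, it suffices to show that a cohort of size $N=M(\eta,R)$ succeeds with probability at least $1/2$.

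**Step 1: Normalization.** The set $X=\Theta\cap\mathbb B(x,R)$ contains $x+R(\Theta-x)$. Hence $\mathbb B(z,R/\kappa)\subseteq X\subseteq\mathbb B(z,2R)$ for some $z$. Move $z$ to the origin and subtract $H(z)$ from all functions. Then divide lengths, function values, $U$ and $\eta$ by $2R$.

Now (2) holds with $\eta\le1/200$, and the right side of (1) equals $8\eta^2$. Write $\tilde v$ for $v_{\eta,R}$ in the new units. It is nonincreasing and vanishes above $\eta$. On $[0,\eta]$ it satisfies $1\le\tilde v(u)\le1+\eta/(\kappa u)$.

**Step 2: Recovering one minorant.** For $\ell\in\mathcal A$, define the random variable

$$\Gamma(\ell)=\max_X\big(\ell-\max\{H_{\mathcal C},-3\}\big)_+\in[0,4].$$

Fix $\ell=\ell_w$ and its coupling. Draw independent pairs $(I_l,J_l)$, $l\le N$, with $\mathbb P(I_l=i,J_l=j)=\pi_{ij}/n$. Both marginals are uniform, so we may take $\mathcal C=(I_l)_{l\le N}$ when computing $\mathbb E\Gamma(\ell)$.

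Put $Z=\sum_l\tilde v(q_{J_l})$. By Lemma A.1(ii) and (1), $\mathbb E(1+Z)^{-1}\le8\eta^2$.

Suppose $Z>0$, so that $Z\ge1$. Let $p_l=\tilde v(q_{J_l})/Z$, and sum only over the $l$ with $p_l>0$. These have $q_{J_l}\le\eta$. On $X$,

$$H_{\mathcal C}\ge\sum_lp_l\,\ell_{I_lJ_l}\ge\ell-\eta+\xi,\qquad \xi:=\sum_lp_l(\ell_{I_lJ_l}-m_{J_l}).$$

Given the ranks $(J_l)$, the terms of $\xi$ are independent and centered. Lemma A.3 gives $\tilde v(q_j)V_j\le50$. Therefore

$$\mathbb E\big[\|\xi\|^2\mid(J_l)\big]=\sum_lp_l^2V_{J_l}\le\frac{50}Z,$$

and

$$\mathbb E\big[\Gamma(\ell)\mid(J_l)\big]\le\eta+\frac{10}{\sqrt Z}\le\eta+\frac{15}{\sqrt{1+Z}}.$$

The final bound also holds when $Z=0$, because $\Gamma\le4$. By Jensen's inequality,

$$\mathbb E\Gamma(\ell_w)\le\eta+15\sqrt8\,\eta\le44\eta.$$

**Step 3: Mixing the minorants.** The map $\ell\mapsto\mathbb E\Gamma(\ell)$ does not depend on any coupling, and it is convex and continuous. It is therefore at most $44\eta$ on the closed convex hull of $\{\ell_w:w\in Y\}$.

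By Lemma A.3 and the minimax theorem, this hull contains a deterministic $\bar\ell$ with $\min_Y\bar\ell\ge\min_YH-4\eta$. By Markov's inequality, $\Gamma(\bar\ell)\le88\eta$ with probability at least $1/2$. On that event,

$$\max\{H_{\mathcal C},-3\}\ge\min_YH-92\eta\quad\text{on }Y.$$

The right side exceeds $-3$, because $H\ge-1$ on $X$. So the same bound holds for $H_{\mathcal C}$. ∎

**Lemma A.5 (Cohort sizes).** Let $\tau=R^2/\eta^2$ and $\mathcal N(\eta,R)=\tau/\mathbb E v_{\eta,R}(U)$.

(i) For every law of $U$, $M(\eta,R)\le\lceil2\,\mathcal N(\eta,R)\ln\tau\rceil$.

(ii) Suppose $\Phi(t)=(t/\sigma)^\beta$ on $[0,\eta]$. Put $\nu=\min\{\beta,1/2\}$ and

$$\Lambda(x)=1+\int_1^xt^{-\beta}\,dt,\qquad W(y)=1+\frac{\Lambda(\kappa y)}\kappa.$$

Then $M(\eta,R)\le C_\beta\,\mathcal N(\eta,R)$. Moreover,

$$\frac{\tau}{\Phi(\eta)W(\tau)}\le\mathcal N(\eta,R)\le\frac{2\tau}{\Phi(\eta)W(\tau)},\tag{3}$$

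$$W(ay)\le2a^{1-\nu}W(y)\quad\text{for }a,y\ge1.\tag{4}$$

*Proof.* Let $Z$ be the sum in (1), and let $\psi(s)=\mathbb E\min\{1,s\,v_{\eta,R}(U)\}$. The function $\psi$ is nondecreasing, and $\psi(1/\tau)=1/\mathcal N(\eta,R)$. Since $1-e^{-x}\ge\frac12\min\{1,x\}$,

$$\mathbb E\frac1{1+Z}=\int_0^\infty e^{-s}\,\mathbb Ee^{-sZ}\,ds\le\frac1\tau+\int_{1/\tau}^\infty e^{-s}e^{-N\psi(s)/2}\,ds.\tag{5}$$

If $N\ge2\,\mathcal N(\eta,R)\ln\tau$, the last integral is at most $1/\tau$. This proves (i).

For (ii), note that $\mathbb E[\min\{x,\eta/U\}\mid U\le\eta]=\Lambda(x)$ for $x\ge1$. For $y\ge1$ and $x\ge0$, the quantity $\min\{y,1+x\}$ lies between $\frac12(1+\min\{y,x\})$ and $1+\min\{y,x\}$. Hence

$$\tfrac12\Phi(\eta)W(y)\le y\,\psi(1/y)\le\Phi(\eta)W(y),\qquad1\le y\le\tau.\tag{6}$$

Taking $y=\tau$ gives (3).

For $x\ge1$ we have $\Lambda(x)\ge1+(x-1)x^{-\beta}\ge x^{1-\beta}$. Therefore

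$$\Lambda(ax)=\Lambda(x)+x^{1-\beta}(\Lambda(a)-1)\le\Lambda(a)\Lambda(x).$$

Also $1\le\Lambda(a)\le1+\int_1^at^{-\nu}dt\le2a^{1-\nu}$. This proves (4).

By (3), (4) and (6), $\psi(s)\ge(s\tau)^\nu/(4\mathcal N(\eta,R))$ for $1/\tau\le s\le1$. Let $N\ge8A\,\mathcal N(\eta,R)$, and split the last integral in (5) at $s=1$. That integral is at most

$$\frac1\tau\Big(\int_1^\infty e^{-Ax^\nu}dx+\sup_{x\ge1}xe^{-Ax^\nu}\Big).$$

This is at most $1/\tau$ once $A$ is large enough in terms of $\nu$. Since $\mathcal N(\eta,R)\ge1$, rounding $N$ up affects only the constant. ∎

## B Proof for Result of the Upper Bound

*Proof of Main Theorem 4.4.* For any $c$, the family $\max\{f_i-c,g_i\}$ satisfies the gap condition. Indeed, if $F(w)-c\ge G(w)$, its gaps at $w$ are at most those of $(f_i)$. Otherwise they are at most those of $(g_i)$.

**Step 1: The estimated level.** Every point feasible for $(\dagger)$ is feasible for the first cohort, and $F_{\mathcal C}\le F$. Hence $\hat c\le F^*+2\epsilon$.

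The function $V(c)=\min_\Theta\max\{F-c,G\}$ is continuous and nonincreasing. It satisfies $V(F^*)\le0$ and tends to $\infty$ as $c\to-\infty$. Fix a deterministic $c^\circ$ with $V(c^\circ)=101\epsilon$.

Apply Lemma A.4 to the family $\max\{f_i-c^\circ,g_i\}$, with $Y=\Theta$, $R=1$ and $\eta=\epsilon$. With probability at least $1-\delta/2$,

$$\max\{F_{\mathcal C}(y)-c^\circ,\ G_{\mathcal C}(y)\}>\epsilon.$$

Since $G_{\mathcal C}(y)\le\epsilon$, this forces $F_{\mathcal C}(y)>c^\circ+\epsilon$, and so $\hat c>c^\circ$. Thus $H=\max\{F-\hat c,G\}$ satisfies $\min_\Theta H\le\lambda_0$. From now on we condition on a first cohort with this property.

**Step 2: Halving the distance.** We show by induction that

$$\operatorname{dist}\big(w_k,\{w\in\Theta:H(w)\le\lambda_k\}\big)\le R_k,\tag{7}$$

where stage $k$ fails with conditional probability at most $\delta2^{-k-2}$. The case $k=0$ follows from Step 1 and $D=1$.

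Assume (7) and condition on the past. The function $\rho(\lambda)=\operatorname{dist}(w_k,\{H\le\lambda\})$ is convex and nonincreasing for $\lambda\ge\lambda_k$. Put

$$\rho_1=\rho(\lambda_{k+1}),\qquad\rho_2=\rho(\lambda_{k+1}+101\eta_k).$$

Since $\lambda_{k+1}-\lambda_k=50\cdot101\eta_k$, convexity gives $0\le\rho_1-\rho_2\le R_k/50$.

Consider the convex set $Q=\{w\in\Theta:H_{\mathcal C_k}(w)\le\lambda_{k+1}+\eta_k\}$. We claim that $\operatorname{dist}(w_k,Q)\ge\rho_2$, except with probability $\delta2^{-k-2}$. This is trivial if $\rho_2=0$. Otherwise, continuity gives $H\ge\lambda_{k+1}+101\eta_k$ on $Y=\Theta\cap\mathbb B(w_k,\rho_2)$. Lemma A.4 applies because $\rho_2\le R_k$ and $100\eta_k\le R_k$. It shows that $Y\cap Q=\emptyset$ with the stated probability.

Let $p$ be the point of $\{H\le\lambda_{k+1}\}$ nearest to $w_k$. It is feasible for the cohort's program, so $\|w_{k+1}-w_k\|\le\rho_1+\eta_k$. Both $p$ and $w_{k+1}$ lie in $Q$, and hence so does their midpoint. The parallelogram identity gives

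$$\|w_{k+1}-p\|^2\le4(\rho_1+\eta_k)^2-4\rho_2^2\le4(0.03R_k)(2.01R_k)\le R_k^2/4.$$

This proves (7) for $k+1$.

With total probability at least $1-\delta$, we obtain $H(w_K)\le\lambda_K+R_K$. Together with $\hat c\le F^*+2\epsilon$, this shows that $w_K$ is a solution of accuracy

$$203\epsilon+5050\sum_{k<K}\eta_k.\tag{8}$$

**Step 3: Power laws.** Let $a=\nu/(2\beta)\le1/2$ and $\eta_k=\epsilon2^{-ak}$. Then (8) is at most $C_\beta\epsilon$. Also $\tau_k=R_k^2/\eta_k^2\le2^{-k}T$. By (3) and (4),

$$\mathcal N(\eta_k,R_k)\le4\cdot2^{a\beta k}\Big(\frac{\tau_k}T\Big)^{\nu}\mathcal N(\epsilon)\le4\cdot2^{-\nu k/2}\,\mathcal N(\epsilon).$$

By Lemma A.5(ii), the total number of clients, including the first cohort, is at most

$$C_\beta\,\mathcal N(\epsilon)\sum_{k\ge0}2^{-\nu k/2}\Big(k+3+\log_2\frac1\delta\Big).$$

This proves (b).

**Step 4: General laws.** Let $B=\lceil\log_2(1/\epsilon)\rceil\ge K$ and $\eta=\epsilon/B$. By Lemma A.5(i), the first cohort has $O(B\,\mathcal N(\epsilon)\ln\frac1\delta)$ clients. There are two cases.

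*Case 1: $\mathbb E[v(U)\mathbf 1\{U\le\eta\}]\ge\frac12\mathbb Ev(U)$.* Run Algorithm 1 with $\eta_k=\eta$. Then (8) is at most $C\epsilon$. For $u\le\eta$ we have

$$\frac{\eta^2}{R_k^2}\,v_{\eta,R_k}(u)\ge\frac{v(u)}{B^3T},$$

so $\mathcal N(\eta,R_k)\le2B^3\mathcal N(\epsilon)$. Lemma A.5(i) gives $M(\eta,R_k)=O(B^4\mathcal N(\epsilon))$. There are at most $B$ stages, each with a repetition factor $O(B\ln\frac1\delta)$. This gives the bound in (a).

*Case 2: the opposite inequality holds.* For $u>\eta$ we have $v(u)\le1+B$. Hence $\mathbb Ev(U)\le2(1+B)\Phi(\epsilon)$, that is,

$$T/\Phi(\epsilon)\le2(1+B)\,\mathcal N(\epsilon).$$

The switching variant therefore enrolls $O(B^2\mathcal N(\epsilon)\ln\frac1\delta)$ clients.

Fix $p\in\Theta$ with $H(p)\le\lambda_0$. At each move, $\langle\nabla h_i(w),w-p\rangle>\epsilon$, so $\|w-p\|^2$ decreases by more than $\epsilon^2$. There are thus fewer than $T$ moves, and the stopping test is eventually met.

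With probability at least $1-\delta/2$, every cohort contains a client with gap at most $\epsilon$ at the current point. The output then has $H(w)\le\lambda_0+2\epsilon$, so it is a $105\epsilon$-solution. ∎

## C Proof for Result of the Lower Bound

*Proof of Main Theorem 4.5.* Rescale so that $L=2$ and $D=4$. Then $\epsilon\le1/2$ and $T=64/\epsilon^2$. Put

$$r=\min\Big\{1,\frac{16}\kappa\Big\},\qquad t(u)=\mathbf 1\{u\le\epsilon\}\min\Big\{1,\ \epsilon^2+\frac{r\epsilon^3}u\Big\}.$$

Then $t(u)\le1024\,v(u)/T$. Fix an integer $N\le2^{-13}\mathcal N(\epsilon)$, so that $N\,\mathbb Et(U)\le1/8$.

Let $n_0=\lceil4/(r^2\epsilon^4)\rceil$. For $n>n_0$, with the quantiles of Lemma A.1, define

$$t_i=1\quad(i\le n_0),\qquad t_{n_0+j}=t(q_j)\quad(1\le j\le n-n_0).$$

By Lemma A.1(iii), their mean satisfies $\bar t\le(n_0+1)/n+\mathbb Et(U)$. Since $\Phi(\epsilon)<1$, we can fix $n\ge N$ so large that

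$$N\bar t\le\tfrac16,\qquad n-n_0\ge n\Phi(\epsilon).\tag{9}$$

Informally, client $i$ will know a fraction $t_i$ of the minimizer.

**Step 1: Sharing a secret among the clients.** A *key* is a family of bits $a=(a_A)_{A\subseteq\mathcal I}$. Client $i$ will know only the bits $a_A$ with $i\in A$. For $S\subseteq\mathcal I$, let $a|_S=(a_A)_{A\supseteq S}$ be the bits known to all members of $S$.

Let $\mu$ be the law of a random set $S$ that contains each $i$ independently with probability $t_i$. Take orthonormal vectors $e_{S,y}$, one for each set $S$ and each possible value $y$ of $a|_S$. Define

$$\theta_a=\sum_S\sqrt{\mu(S)}\,e_{S,a|_S},\qquad c_{a,i}=\frac1{t_i}\sum_{S\ni i}\sqrt{\mu(S)}\,e_{S,a|_S}\quad(t_i>0).$$

Then $\|\theta_a\|=1$ and $\|c_{a,i}\|^2=1/t_i$. The vector $c_{a,i}$ depends only on the bits of client $i$. Let $P$ be the convex hull of all the $\theta_a$.

If two keys satisfy $a|_S=b|_S$, then also $a|_{S\cup\{i\}}=b|_{S\cup\{i\}}$. Conditioning on $i\in S$ has the same effect as adding $i$ to $S$. Therefore

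$$0\le\langle\theta_a,\theta_b\rangle=\mathbb P(a|_S=b|_S)\le\mathbb P(a|_S=b|_S\mid i\in S)=\langle c_{a,i},\theta_b\rangle\le1.$$

Define $\ell_a(z)=-\epsilon\langle\theta_a,z\rangle$. Let $\ell_{a,i}(z)=-\epsilon\langle c_{a,i},z\rangle$ if $t_i>0$, and $\ell_{a,i}\equiv-\epsilon$ otherwise. We have shown that

$$-\epsilon\le\ell_{a,i}\le\ell_a\le0\quad\text{on }P.\tag{10}$$

If $t_i=1$, then $\ell_{a,i}=\ell_a$. All these functions have slope at most one, because every positive $t_i$ is at least $\epsilon^2$.

For $t_i>0$, put $d_i=c_{a,i}-\theta_a$. By independence,

$$\langle d_i,d_j\rangle=\mathbb E\Big[\Big(\frac{\mathbf 1\{i\in S\}}{t_i}-1\Big)\Big(\frac{\mathbf 1\{j\in S\}}{t_j}-1\Big)\Big]=\mathbf 1\{i=j\}\,\frac{1-t_i}{t_i}.\tag{11}$$

**Step 2: The domain and the losses.** Each model $w$ has a position $x$ and a height $s$, defined as follows.

- If $\kappa\le16$, let $\Theta=\mathbb B(0,2)$, $x=w$ and $s=\operatorname{dist}(x,P)$.
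- If $\kappa>16$, let $\Theta=\{w=(x,s):0\le s\le1,\ \operatorname{dist}(x,P)\le rs\}$. This set is compact and convex. Its diameter is at most $4$, because $P$ has diameter at most $\sqrt2$. It contains the ball of radius $r/4=D/\kappa$ around $(\theta_a,1/2)$.

In both cases Assumption 4.2 holds, and $\Theta$ does not depend on the key. The height is a convex $1$-Lipschitz function of $w$, and $\operatorname{dist}(x,P)\le rs$.

For any of the affine functions $\ell$ in (10), consider the Moreau envelope

$$\mathcal E\ell(x)=\min_{z\in P}\Big\{\ell(z)+\frac{\|x-z\|^2}{2r\epsilon}\Big\}.$$

It is convex, and its gradient is $(x-z)/(r\epsilon)$, where the minimizer $z$ is the projection of $x-r\epsilon\nabla\ell$ onto $P$. Projection is nonexpansive, so $\|x-z\|\le\operatorname{dist}(x,P)+r\epsilon$. Where $s\le\epsilon$, it follows that $\|\nabla\mathcal E\ell\|\le2$. There we also have $\mathcal E\ell\le(r\epsilon)^2/(2r\epsilon)\le\epsilon/2$.

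Set $g_i\equiv-1$ and

$$f_i(w)=\begin{cases}\max\{\mathcal E\ell_{a,i}(x),\ 2s-\epsilon\},&s\le\epsilon,\\ 2s-\epsilon,&s>\epsilon.\end{cases}$$

The two formulas agree for $3\epsilon/4\le s\le\epsilon$. So $f_i$ is locally convex and locally $2$-Lipschitz on the convex set $\Theta$, and Assumption 4.1 follows.

By (10) and $t_1=1$, the maximum $F$ is given by the same formula with $\ell_a$ in place of $\ell_{a,i}$. Its minimum is $F^*=-\epsilon$, attained at $x=\theta_a$, $s=0$.

**Step 3: Stochastic superiority.** Fix $w\in\Theta$. By (10),

$$F(w)-f_i(w)\le\mathcal E\ell_a(x)-\mathcal E\ell_{a,i}(x)\le\epsilon.$$

So Assumption 4.3 only needs to be checked at thresholds below $\epsilon$.

Let $z_x$ attain the minimum in $\mathcal E\ell_a(x)$. For $t_i>0$ and $z\in P$, strong convexity gives

$$\ell_{a,i}(z)+\frac{\|x-z\|^2}{2r\epsilon}\ge\mathcal E\ell_a(x)+\frac{\|z-z_x\|^2}{2r\epsilon}-\epsilon\langle d_i,z-z_x\rangle-\epsilon\langle d_i,z_x\rangle.$$

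Minimize over $z$ and use $\|d_i\|^2\le1/t_i$. This yields

$$F(w)-f_i(w)\le\epsilon\langle d_i,z_x\rangle+\frac{r\epsilon^3}{2t_i}.\tag{12}$$

Call $i$ *exceptional* if the first term in (12) exceeds the second. In that case $t_i\langle d_i,z_x\rangle^2>r^2\epsilon^4/4$. By (11) and Bessel's inequality,

$$\sum_it_i\langle d_i,z_x\rangle^2\le\|z_x\|^2\le1.$$

So at most $n_0$ clients are exceptional.

Consider a nonexceptional client $i=n_0+j$ with $q_j\le\epsilon$. If $t_i=1$, its gap is zero. Otherwise $t_i\ge r\epsilon^3/q_j$, and (12) bounds its gap by $r\epsilon^3/t_i\le q_j$.

The first $n_0$ clients have gap zero, and they make up for the exceptional ones. For $u<\epsilon$, the number of clients with gap at most $u$ is therefore at least

$$\#\{j\le n-n_0:q_j\le u\}\ge\min\{n-n_0,\ n\Phi(u)\}=n\Phi(u).$$

Here we used Lemma A.1(ii) and (9). Thus Assumption 4.3 holds for every key.

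**Step 4: A solution locates $\theta_a$.** Suppose $F(w)\le F^*+\epsilon/20$. Then $s\le\epsilon$, and some $z\in P$ satisfies

$$\epsilon\big(1-\langle\theta_a,z\rangle\big)+\frac{\|x-z\|^2}{2r\epsilon}\le\frac\epsilon{20}.$$

Both terms are nonnegative. Hence $\|z-\theta_a\|^2\le2(1-\langle\theta_a,z\rangle)\le1/10$ and $\|x-z\|^2\le1/40$. It follows that

$$\|x-\theta_a\|<1/2.\tag{13}$$

**Step 5: $N$ clients do not locate $\theta_a$.** Choose the key uniformly, and relabel the clients by an independent uniform permutation. We may assume that the algorithm enrolls exactly $N$ distinct clients.

The relabeling can be generated as the algorithm runs. Draw a uniform ordered list $\mathcal C$ of $N$ distinct indices, independently of the key and of the algorithm's coins. Assign its $k$-th entry to the $k$-th label that the algorithm enrolls.

Condition on $\mathcal C$ and on the coins. Let $a'$ be the key obtained from $a$ by flipping every bit $a_A$ with $A\cap\mathcal C=\emptyset$. The map $a\mapsto a'$ is an involution on keys, and it leaves the functions of all enrolled clients unchanged. The output is therefore the same for $a$ and $a'$.

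Moreover, $a|_S=a'|_S$ exactly when $S$ meets $\mathcal C$. Hence

$$\langle\theta_a,\theta_{a'}\rangle=\mu\{S:S\cap\mathcal C\ne\emptyset\}\le\sum_{i\in\mathcal C}t_i.$$

If this sum is at most $1/2$, then $\|\theta_a-\theta_{a'}\|\ge1$. By (13), the output is then an $(\epsilon/20)$-solution for at most one of the two keys. By Markov's inequality and (9), the overall success probability is at most

$$\frac12+\frac12\,\mathbb P\Big(\sum_{i\in\mathcal C}t_i>\frac12\Big)\le\frac12+N\bar t\le\frac23.$$

So on some fixed instance the success probability is below $3/4$. ∎

*Proof of Corollary 4.6.* By (3), $\mathcal N(\epsilon)\asymp(\sigma/\epsilon)^\beta\,T/W(T)$. Evaluating $\Lambda$ gives

$$W(T)\asymp\begin{cases}1,&\beta>1,\\ 1+\kappa^{-1}\ln T,&\beta=1,\\ 1+\kappa^{-\beta}T^{1-\beta},&\beta<1.\end{cases}$$

So $\mathcal N(\epsilon)$ has the stated order. That order changes only by a constant factor when $\epsilon$ does. Now apply Main Theorem 4.4(b) at accuracy $\epsilon/C_\beta$ with $\delta=1/4$, and Main Theorem 4.5 at accuracy $20\epsilon$. ∎

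## D Related Work

**Federated Minimax Optimization.** The problem and the gap assumption are those of Luo et al. (2026). Their method descends from the switching schemes of Polyak (1967) and Lan and Zhou (2020). Wei et al. (2018) combined such a scheme with sampled constraints. Our switching variant belongs to this line, and we claim no novelty for it.

Levy et al. (2020, Theorem 1) minimize a maximum loss with $O(\sigma L^2D^2/\epsilon^3)$ gradient evaluations when the quantile function of the loss is $\sigma$-Lipschitz. That condition implies domination of the gap by $\mathrm{Unif}[0,\sigma]$. Their lower bounds concern CVaR and penalized $\chi^2$ objectives, without a gap assumption. We know of no earlier dimension-free bound that improves on $T/\Phi(\epsilon)$ when $\Phi(\epsilon)<1$.

**Scenario Optimization.** A cohort problem is a scenario program. Assumption 4.3 corresponds to the uniform level-set bounds of Kanamori and Takeda (2012) and Mohajerin Esfahani et al. (2015). Combined with the feasibility theorem of Campi and Garatti (2008), these give a sample size $O(d/\Phi(\epsilon))$.

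Wang and Jungers (2022) refine the resulting value bounds, and Brunel (2015) studies random polytopes under a similar condition on caps. These results depend on the dimension. Lauer (2023) gives margin bounds for high-dimensional problems, which control the probability of violation rather than the worst client.

**Techniques.** Several ingredients have known antecedents.

- Lemma A.3 adapts the use of farthest points to expose a convex set (Edelstein, 1966).
- The averaging in Lemma A.4 is a weighted form of Maurey's empirical method (Pisier, 1981).
- Algorithm 1 combines projection onto level sets (Lemaréchal et al., 1995) with shrinking radii and fresh samples, as in Feldman et al. (2020).
- The allocation of bits in Appendix C follows replicated secret sharing (Ito et al., 1987).
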